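\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\N}{\mathcal{N}}
\newcommand{\OD}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Ex}{\mathbb{E}}

\title{Credit-Based vs.\ Discount-Based Congestion Pricing with Route Choice:
An Exact Characterization for Acyclic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Travel credits and toll discounts are two ways of opening tolled express lanes to low-income
users. Chiu, Jalota and Pavone proved that, on a chain of highway segments, the best discount
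policy has no higher societal cost than the best credit policy. Their theorem assumes that revenue
is weighted at least as heavily as the costs of subsidy-eligible users, that these users pay no
tolls when unsubsidized, and that the planner's constraints involve them only through their total
lane flows. We determine all acyclic networks on which the theorem holds under these assumptions.
They are the \emph{block-matching} networks: the blocks traversed by the origin-destination pairs
are series-parallel, and any two of them are equal or edge-disjoint. On every other acyclic
network, there is an instance with fixed tolls in which credits achieve strictly lower weighted
travel time. The positive result extends to continuous distributions of values of time and to
arbitrary ineligible traffic, provided eligible users would not pay full tolls at the credit
equilibrium. Under this proviso and the same conditions on weights and constraints, discounts
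applied to whole trips are at least as good as credits on every acyclic network.
\end{abstract}

\section{Introduction}

A toll keeps an express lane fast by excluding the travelers least willing to pay, who often have
the lowest incomes. Agencies have responded in two ways. Under \emph{credit-based} congestion
pricing (CBCP), eligible travelers receive a budget that can be spent only on tolls. Under
\emph{discount-based} congestion pricing (DBCP), they pay a reduced toll in cash.

Chiu, Jalota and Pavone \cite{CJP26} compare the two policies through a societal cost that places
weights $\lambda_E$, $\lambda_I$ and $\lambda_R$ on eligible users' costs, ineligible users' costs
and toll revenue. Their main theorem \cite[Thm.~5.6]{CJP26} states that, under four assumptions,
the optimal DBCP policy is at least as good as the optimal CBCP policy whenever
$\lambda_R\ge\lambda_E$. One of the assumptions is that the network is a chain. Users then choose
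lanes but not routes, and the discount on each edge can be set in isolation. The authors ask
whether the theorem survives on arbitrary networks, or with a continuous distribution of values of
time (VoTs).

Route choice changes the problem. A budget deters a user from \emph{combining} express lanes,
whereas a discount prices each lane separately. A budget can also distinguish two groups who share
a lane but have different alternatives to it.

\paragraph{Contributions:}
We work in the model of \cite{CJP26}, with acyclic networks and budgets imposed on each user type
as a whole. We prove the following.
\begin{enumerate}
\item With its other assumptions unchanged, the theorem of \cite{CJP26} holds on a network if and
only if the origin-destination pairs are block-matching (Thm.~\ref{thm:main}). Outside this class
it fails for some instance with one period, affine latencies, fixed tolls, no flow constraints and
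equal weights (Thm.~\ref{thm:converse}).

\item For CBCP equilibria at which eligible users would not pay full tolls, only the
\emph{eligible} pairs need be block-matching, and the VoT distribution may be continuous. We also
bound the advantage of DBCP from below (Thm.~\ref{thm:general}).

\item For the same equilibria, the same bound holds on \emph{every} acyclic network if the discount
may depend on a trip's endpoints and total toll (Prop.~\ref{prop:trip}).

\item If the eligible pairs are block-matching and $\lambda_R=\lambda_E$, combining credits with
discounts gains nothing over discounts alone, whatever eligible users are willing to pay
(Prop.~\ref{prop:hybrid}). If $\lambda_R>\lambda_E$, a combination can beat both pure policies
(Ex.~\ref{ex:hybrid}).
\end{enumerate}
Items 2 and 3 assume $\lambda_R\ge\lambda_E$. As in \cite{CJP26}, all items assume that the
planner's constraints involve eligible users only through their total lane flows.

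Sec.~\ref{sec:related} reviews earlier work, and Sec.~\ref{sec:model} sets up the model.
Sec.~\ref{sec:compare} states the results and outlines their proofs, and Sec.~\ref{sec:concl}
concludes. The appendices contain the full proofs.

\section{Related Work}\label{sec:related}

The CBCP model is due to Jalota, Lazarus, Bayen and Pavone \cite{JLBP}, who analyzed a single
highway segment. The closest work to ours is \cite{CJP26}, whose comparison of societal costs is
the most general one we know of. It covers chains, optionally with a toll-free side road along each
edge. We borrow its plan of proof, which is to reproduce the aggregate flows of a CBCP equilibrium
by discounts while reassigning eligible users in order of VoT. Our contribution is to find exactly
when this can be done in the presence of route choice.

For users with heterogeneous VoTs, Cole, Dodis and Roughgarden \cite{CDR} showed that equilibria
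sort users across paths by VoT. Fleischer, Jain and Mahdian \cite{FJM}, Karakostas and Kolliopoulos
\cite{KK}, and Yang and Huang \cite{YH} used linear programming duality to find tolls that enforce
a target flow. Those tolls may be large and may fall on any link. A discount must instead produce
prices between zero and a given toll, and in particular must leave untolled lanes free. Meeting
these bounds is our main task. In doing so we use two familiar devices: pricing a ladder of
qualities by integrating the marginal buyer's valuation, as in Mussa and Rosen \cite{MR}, and
merging convex functions by slope along a series-parallel decomposition, as in the minimum-cost
flow algorithms of Bein, Brucker and Tamir \cite{BBT}.

Topological characterizations are well established in selfish routing, notably for Braess's paradox
and its variants \cite{Mil,CDH,AMMO}. The block-matching class is not ours. We take it from Cole,
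Lianeas and Nikolova \cite{CLN}, who showed that it characterizes when diversity of user
preferences improves equilibrium outcomes. Related conditions on shared blocks appear in
\cite{CDH,AMMO}. Our counterexamples place versions of the classical Pigou and Braess examples
inside the express lanes.

\section{CBCP and DBCP Policies}\label{sec:model}

This section restates the model of \cite{CJP26} in terms of paths, allowing a continuum of types.

\subsection{Setup}

Let $\N$ be an acyclic directed network with edge set $E$, possibly with parallel edges. Let $\OD$
be a set of origin-destination (o-d) pairs, each joined by at least one route. Every edge $e$ has
an express lane and a general-purpose (GP) lane. In period $t\in\{1,\dots,T\}$, the express lane
has toll $\tau_{e,t}\ge0$ and the GP lane is free. A lane of $e$ with load $x$ has latency
$\ell_e(x)$, where $\ell_e$ is continuous, convex and strictly increasing.

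A \emph{route} is a directed sequence of edges, and a \emph{path} is a route with a lane chosen on
each edge. When the period and loads are understood, $\ell(P)$ and $\tau(P)$ denote the total
latency and toll of a path $P$. We call $P$ \emph{toll-free} if $\tau(P)=0$.

User types $g$ form a finite measure space and are either \emph{eligible} or \emph{ineligible}.
Type $g$ has an o-d pair in $\OD$ and a VoT $v_t^g$ in each period. These data are measurable, and
the VoTs lie in a compact subset of $(0,\infty)$. Some pairs may carry no demand. The setting of
\cite{CJP26} is that of finitely many types, or \emph{groups}, with masses $d^g>0$.

A \emph{flow} measurably assigns to each type and period a random path $P_t$ joining the type's o-d
pair. Integrating over types gives the lane loads. A \emph{user} is a type together with a path
that it takes with positive probability. Statements about all users are meant up to null sets.

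\subsection{Discount-Based Congestion Pricing (DBCP)}

A DBCP policy consists of tolls $\tau$ and discounts $\alpha_{e,t}\in[0,1]$. Equivalently, it
specifies $\tau$ and eligible users' \emph{prices} $q_{e,t}=(1-\alpha_{e,t})\tau_{e,t}$, subject to
$0\le q\le\tau$.

\begin{definition}[\textbf{DBCP Equilibrium}]
A flow is a DBCP equilibrium if, at the latencies it induces, each ineligible user's path minimizes
$v_t^g\ell+\tau$ and each eligible user's path minimizes $v_t^g\ell+q$.
\end{definition}

With finitely many groups, every DBCP policy has an equilibrium \cite[Prop.~4.1]{CJP26}.

\subsection{Credit-Based Congestion Pricing (CBCP)}

A CBCP policy consists of tolls $\tau$ and a per-capita budget $b^g\ge0$ for each eligible type.
Eligible users pay tolls only with credits.

\begin{definition}[\textbf{CBCP Equilibrium}]
A flow is a CBCP equilibrium if, at the latencies it induces, each ineligible user's path minimizes
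$v_t^g\ell+\tau$ and each eligible type solves
\begin{equation}\label{eq:credit}
\min\ \sum_t v_t^g\,\Ex\,\ell(P_t)\qquad\text{s.t.}\qquad\sum_t\Ex\,\tau(P_t)\le b^g .
\end{equation}
\end{definition}

For finitely many groups, flow decomposition shows that these are the equilibria of \cite{CJP26},
with group budgets $B^g=d^gb^g$.

\section{CBCP and DBCP Comparison for General Acyclic Networks}\label{sec:compare}

We define the objective (Sec.~\ref{sec:objective}), identify the networks on which DBCP prevails
(Sec.~\ref{sec:positive}), and show that it can lose on all others (Sec.~\ref{sec:negative}). We
then consider two richer policy classes (Sec.~\ref{sec:richer}).

\subsection{Societal Cost Objective}\label{sec:objective}

Let $W^E$ and $W^I$ be the total VoT-weighted travel times of eligible and ineligible users. Let
$R^E$ and $R^I$ be their total cash payments, so that $R^E=0$ under CBCP. For weights
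$\lambda=(\lambda_E,\lambda_R,\lambda_I)\ge0$, the societal cost is
\begin{equation}\label{eq:cost}
f=\lambda_E(W^E+R^E)+\lambda_I(W^I+R^I)-\lambda_R(R^E+R^I).
\end{equation}
The planner imposes constraints $h(y,\tau)\le0$ on the flow $y$ and the tolls. An equilibrium that
meets them is \emph{feasible}. We write $f_C^\star$ and $f_D^\star$ for the infimum of
\eqref{eq:cost} over all policies and feasible equilibria under CBCP and DBCP, respectively, with
$\inf\emptyset=\infty$. An \emph{instance} on $(\N,\OD)$ is a choice of latencies, horizon, user
types and $h$.

\subsection{When DBCP Outperforms CBCP}\label{sec:positive}

\subsubsection{Key Assumptions}

The theorem of \cite{CJP26} gives $f_D^\star\le f_C^\star$ for finitely many groups when
$\lambda_R\ge\lambda_E$ and the following assumptions hold. We keep their numbering.
\begin{enumerate}
\item[(A1)] The function $h$ is continuous, and the set $\{h\le0\}$ is bounded.
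\item[(A2)] The function $h$ depends only on the tolls, the ineligible users' flows, and the total
eligible flow on each lane in each period.
\item[(A3)] The network is a chain.
\item[(A4)] For all tolls $\tau$, no eligible user takes a lane with a positive toll in any DBCP
equilibrium with $\alpha=0$.
\end{enumerate}

Our aim is to replace (A3). For nodes $u,w$, let $\N_{uw}$ be the union of all $u$--$w$ routes.
The nodes that lie on all these routes are linearly ordered. The subnetworks $\N_{u'w'}$ between
consecutive such nodes $u',w'$ are the \emph{blocks} of the pair $(u,w)$. A $u$--$w$ route is an
arbitrary concatenation of one route from each block.

A two-terminal network is \emph{series-parallel} if it is built from single edges by series
composition (identifying the sink of one network with the source of another) and parallel
composition (identifying the two sources and the two sinks).

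\begin{definition}[\textbf{Block-Matching} \cite{CLN}]
A set of o-d pairs is block-matching if all its blocks are series-parallel and any two of them are
equal or edge-disjoint.
\end{definition}

In a chain, every block is a single edge. The class also contains all networks in which each pair
has one route, all series-parallel networks with a single pair, and all corridors of
series-parallel networks that users enter and leave at the junctions.

Assumption (A4) concerns all possible tolls. We will need it only through a property of the CBCP
equilibrium at hand.

\begin{definition}[\textbf{Pricing Out}]
A CBCP equilibrium \emph{prices out} eligible users if, for each eligible type $g$ and period $t$,
some toll-free path minimizes $v_t^g\ell+\tau$.
\end{definition}

In words, no eligible user would gain by paying full tolls in cash.

\subsubsection{Main Result}

\begin{theorem}\label{thm:main}
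For an acyclic network $\N$ and a set $\OD$ of o-d pairs, the following are equivalent.
\begin{enumerate}
\item[(a)] $\OD$ is block-matching.
\item[(b)] We have $f_D^\star\le f_C^\star$ for all weights with $\lambda_R\ge\lambda_E$ and all
instances on $(\N,\OD)$ that have finitely many groups and satisfy (A1), (A2) and (A4).
\end{enumerate}
\end{theorem}

The implication from (a) to (b) rests on a more general, quantitative statement. Let $v_0>0$ be a
lower bound on all eligible VoTs. At a CBCP equilibrium, each eligible user saves a nonnegative
amount of time relative to the fastest toll-free path for that user's o-d pair. Let $S$ be the
total of these savings over eligible users and periods.

\begin{theorem}\label{thm:general}
Suppose that the o-d pairs of the eligible types are block-matching, that (A2) holds, and that
$\lambda_R\ge\lambda_E$. The set of types may be infinite, and the ineligible pairs are arbitrary.
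Given a feasible CBCP equilibrium of cost $f_C$ that prices out eligible users, there is a feasible
DBCP equilibrium with the same tolls, ineligible flows and lane loads whose cost satisfies
\begin{equation}\label{eq:gain}
f_D\le f_C-(\lambda_R-\lambda_E)\,v_0\,S .
\end{equation}
\end{theorem}

The improvement is strict when $\lambda_R>\lambda_E$ and the credits save eligible users any time.
This extends and quantifies the strict inequality in \cite[Cor.~5.7]{CJP26}. The next lemma
connects Thm.~\ref{thm:general} to (A4).

\begin{lemma}\label{lem:A4}
If $\OD$ is block-matching, there are finitely many groups, and (A4) holds, then every CBCP
equilibrium prices out eligible users.
\end{lemma}

\subsubsection{Proof Sketch of Thms.~\ref{thm:main} and \ref{thm:general}}

Fix a period and freeze all lane latencies at their CBCP values. Consider users assigned to the
source-to-sink paths of a subnetwork $H=\N_{uw}$. We call the assignment \emph{consistent} if the
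path of each user with VoT $v$ minimizes $\ell+\rho\tau$ for some $\rho\in[0,1/v]$, which may
depend on the user. Under the hypotheses of Thm.~\ref{thm:general}, duality in \eqref{eq:credit}
shows that eligible users are assigned consistently.

The first step removes crossings. A set of paths is \emph{sorted} if, of any two of them, one is at
least as fast as the other between every two of their common nodes.

\begin{lemma}\label{lem:uncross}
Every consistent assignment can be replaced by a consistent assignment with the same lane flows
whose used paths form a sorted set.
\end{lemma}

The second step prices travel time. Let $m$ be the least latency of a path in $H$. The
\emph{frontier} of $H$ is
\[
A(s):=\min\{\Ex\,\tau(P):\ P\text{ a random path in }H,\ \Ex\,\ell(P)\le s\},\qquad s\ge m .
\]
It is nonnegative, nonincreasing, convex and piecewise linear, and $\tau(P)\ge A(\ell(P))$ for
every path. (Piecewise linear functions are continuous and have finitely many pieces.) A path is
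\emph{efficient} if $\tau(P)=A(\ell(P))$ or $\ell(P)=m$. A minimizer of $\ell+\rho\tau$ has the
first property if $\rho>0$ and the second if $\rho=0$. Consistent assignments therefore use only
efficient paths.

A \emph{tariff} for $H$ is a convex piecewise linear function $\Gamma$ on $[m,\infty)$ such that
$\Gamma$ and $A-\Gamma$ are both nonnegative and nonincreasing.

\begin{lemma}\label{lem:tariff}
Given a consistent assignment, keep its path flows and give faster paths to users with higher VoTs.
There is a tariff $\Gamma$ such that the new latency of each user with VoT $v$ minimizes
$vs+\Gamma(s)$ over $s\ge m$. If all VoTs are at least $v_0$ and a toll-free path of latency $s_0$
minimizes $v_0\ell+\tau$, then also $\Gamma(s)\ge v_0(s_0-s)$ for all $s\ge m$.
\end{lemma}

The third step is the core of the argument. It converts a tariff into lane prices that never exceed
the tolls.

\begin{lemma}\label{lem:price}
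Let $H$ be series-parallel, let $\cS$ be a sorted set of efficient paths, and let $\Gamma$ be a
tariff. There are lane prices $0\le q\le\tau$ such that $q(P)\ge\Gamma(\ell(P))$ for every path
$P$, with equality for $P\in\cS$.
\end{lemma}

Applying the three lemmas in each block gives discounts that sustain the CBCP lane loads. Eligible
users' weighted travel time does not increase, and their cash payments lower the societal cost when
$\lambda_R\ge\lambda_E$. The full proofs are in App.~\ref{app:positive}. The implication from (b)
to (a) in Thm.~\ref{thm:main} is supplied by the next result.

\subsection{When CBCP Can Outperform DBCP}\label{sec:negative}

\begin{theorem}\label{thm:converse}
Suppose that $\OD$ is not block-matching. There is an instance on $(\N,\OD)$ with $T=1$, four
groups and positive affine latencies, in which $h$ only fixes the tolls, such that
\[
f_C^\star<f_D^\star<\infty\qquad\text{for }\lambda=(1,1,1).
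\]
The instance satisfies (A1), (A2) and (A4), and all its CBCP equilibria price out eligible users.
With a different $h$ satisfying (A1) and (A2), we have $f_C^\star<f_D^\star=\infty$ for every
$\lambda$.
\end{theorem}

For $\lambda=(1,1,1)$, payments cancel in \eqref{eq:cost} and the objective is the total weighted
travel time. The instance has two eligible groups. The planner wants the group with the lower VoT
on the express lanes, which under DBCP forces some price to be nearly zero. The other group then
overuses that lane. Credits can admit the first group while rationing the second. The full proof is
in App.~\ref{app:negative}.

\subsection{Trip-Level Discounts and Hybrid Policies}\label{sec:richer}

The obstruction above comes from pricing lanes separately. A \emph{trip-level discount} instead
charges an eligible user with o-d pair $p$ the amount $\psi_{p,t}(\tau(P))$ in period $t$, where
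$\psi_{p,t}$ is nondecreasing and $0\le\psi_{p,t}(c)\le c$. As under DBCP, the charge for a path
does not depend on the eligible user's VoT. Equilibria and costs are defined as for DBCP.

\begin{proposition}\label{prop:trip}
With trip-level discounts in place of DBCP, Thm.~\ref{thm:general} holds on every acyclic network
without the block-matching hypothesis.
\end{proposition}

The authors of \cite{CJP26} also ask whether combining the two subsidies can help. We define a
\emph{hybrid} policy by tolls $\tau$, prices $0\le q\le\tau$ and budgets $b^g$. An eligible type
pays $(\sum_t\Ex\,q(P_t)-b^g)^+$ in cash, and minimizes this amount plus its weighted travel time.
The case $b=0$ is DBCP, and the case $q=\tau$ is CBCP with cash top-ups.

\begin{proposition}\label{prop:hybrid}
If the eligible o-d pairs are block-matching, (A2) holds and $\lambda_R=\lambda_E$, then the
infimum of the societal cost over feasible hybrid equilibria equals $f_D^\star$.
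\end{proposition}

Neither (A4) nor pricing out is needed here. Both propositions are proved in
App.~\ref{app:richer}. The conclusion of Prop.~\ref{prop:hybrid} can fail when
$\lambda_R>\lambda_E$.

\begin{example}\label{ex:hybrid}
Take $T=1$ and one edge with $\ell(x)=x$. An ineligible group has mass $3$ and VoT $4$. Two
eligible groups have mass $1$ each and VoTs $1$ and $3$. Let $h$ require that $\tau=5$ and that all
eligible users take the express lane. In every feasible equilibrium the express and GP loads are
$2$ and $3$, so only $R^E$ varies. CBCP gives $R^E=0$. DBCP needs $q\le1$ and gives $R^E\le2$. The
hybrid with $q=3$, and a budget of $3$ for the low-VoT group only, gives $R^E=3$.
\end{example}

\subsection{Discussion and Future Research Directions}

Two questions remain open. First, our budgets bind each type in expectation, as in the main model
of \cite{CJP26}. We do not treat the variant in their appendix that restricts each individual's
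sequence of routes, where users may take paths that are not efficient. Second, the counterexamples
use $h$ to fix the tolls. We have not determined whether DBCP prevails on a larger class of
networks when $h$ may only cap them.

\section{Conclusion}\label{sec:concl}

Under the remaining assumptions of \cite{CJP26}, and with $\lambda_R\ge\lambda_E$, discounts are
guaranteed to match credits on an acyclic network exactly when the o-d pairs are block-matching.
The guarantee thus survives series-parallel route choice. It is lost when some pair can traverse a
Wheatstone bridge or when two distinct blocks share an edge. In those cases, trip-level discounts
still match every credit equilibrium that prices out eligible users.

\appendix

\section{Proofs of the Main Lemmas and Main Theorems}\label{app:positive}

\subsection{Proof of Lemma \ref{lem:uncross}}

Label each user with the least $\rho\ge0$ for which the user's path minimizes $\ell+\rho\tau$.
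There are finitely many labels, and each user's label is at most $1/v$. Consider the nonnegative
arrays $(\phi_{\rho,P})$ that use only minimizers $P$ of $\ell+\rho\tau$, give each label its
present mass, and induce the present lane flows. They form a nonempty polytope. Choose an array that
maximizes $\sum\phi_{\rho,P}\,\ell(P)^2$, and distribute the users of each label accordingly. This
assignment is consistent.

Suppose that two paths $P,P'$, used with labels $\rho,\rho'$, violate sortedness. Name them so that
$\ell(P)\ge\ell(P')$. Between some two common nodes, $P$ is faster than $P'$ by an amount
$\Delta>0$. On the remainder of the two paths, $P$ is then strictly slower. Exchange the segments
between these nodes. As the network is acyclic, this gives paths $Q,Q'$ with
$\ell(Q)=\ell(P)+\Delta$ and $\ell(Q')=\ell(P')-\Delta$.

Let $c:=\tau(P)-\tau(Q)=\tau(Q')-\tau(P')$. Comparing $P$ with $Q$ and $P'$ with $Q'$ gives
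$\rho c\le\Delta\le\rho'c$. Hence $c>0$ and $\rho\le\rho'$. The same argument on the remainders,
comparing $P'$ with $Q$ and $P$ with $Q'$, gives $\rho'\le\rho$. So $\rho=\rho'$. The paths $Q,Q'$
together use the same lanes as $P,P'$, so both also minimize $\ell+\rho\tau$. Moving a small mass
from each of $P,P'$ to $Q,Q'$ stays in the polytope. It raises the objective at the rate
$2\Delta(\ell(P)-\ell(P'))+2\Delta^2>0$, a contradiction. \qed

\subsection{Proof of Lemma \ref{lem:tariff}}

For $r\ge m$, let $M(r)$ be the mass on paths of latency at most $r$. Let $\sigma(r)$ be the
absolute value of the right derivative of $A$. Set
\[
\bar v(r):=\sup\{v:\ \text{the users with VoT at least $v$ have mass at least }M(r)\},
\]
which is $\infty$ if $M(r)=0$. Both $\sigma$ and $\bar v$ are nonincreasing step functions with
finitely many steps. Define
\[
\Gamma(s):=\int_s^\infty\min\{\bar v(r),\sigma(r)\}\,dr .
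\]
Since $H$ has a path of GP lanes, $A$ is eventually zero, and $A(s)=\int_s^\infty\sigma$. Hence
$\Gamma$ is a tariff.

In the new assignment, the paths of latency at most $r$ carry the mass $M(r)$ of users with the
highest VoTs, with ties split proportionally. Users on these paths have VoT at least $\bar v(r)$,
and all others have VoT at most $\bar v(r)$.

Next, consider a user with VoT $v$ whose \emph{original} path $P$ has latency $s>r\ge m$. This path
minimizes $\ell+\rho\tau$ for some $\rho\le1/v$, and $\rho>0$ because $s>m$. Any random path with
expected latency at most $r$ therefore has expected toll at least $\tau(P)+(s-r)/\rho$. Thus
$A(r)\ge A(s)+v(s-r)$, and convexity gives $\sigma(r)\ge v$. It follows that the users with VoT
above $\sigma(r)$ have mass at most $M(r)$. In the new assignment, they all have latency at most
$r$.

Now take a user with VoT $v$ and new latency $s$. By the last two paragraphs,
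$\min\{\bar v(r),\sigma(r)\}$ is at least $v$ for $r<s$ and at most $v$ for $r\ge s$. So $s$
minimizes $s'\mapsto vs'+\Gamma(s')$.

Under the additional hypotheses, $A(s_0)=0$ and $A(r)\ge v_0(s_0-r)$. By convexity,
$\sigma\ge v_0$ on $[m,s_0)$. Since also $\bar v\ge v_0$, we get $\Gamma(s)\ge v_0(s_0-s)$. \qed

\subsection{Proof of Lemma \ref{lem:price}}

View each lane as a separate arc. The resulting network is still series-parallel. We prove the
lemma by induction for all series-parallel networks whose arcs have fixed latencies and nonnegative
tolls. For a single arc, $A$ is the constant $\tau$, and $q:=\Gamma(m)$ works.

Otherwise $H$ is composed of $H_1$ and $H_2$, with frontiers $A_i$ and least latencies $m_i$. The
paths that $\cS$ induces in each $H_i$ form a sorted set.

\medskip\noindent\textbf{Case 1: Parallel composition.}
Here $A_i\ge A$ on $[m_i,\infty)$. On this interval put $\varphi_i:=A_i-(A-\Gamma)$, except that
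if $m_i=m$ we lower the single value $\varphi_i(m)$ to $\Gamma(m)$. Let $\Gamma_i$ be the largest
convex nonincreasing function below $\varphi_i$. Since $\Gamma$ is one such function,
\begin{equation}\label{eq:sandwich}
0\le\Gamma\le\Gamma_i\le\varphi_i\le A_i-(A-\Gamma)\le A_i .
\end{equation}
The epigraph of $\Gamma_i$ is the convex hull of finitely many points of the graph of $\varphi_i$
(those at $m_i$ and at its breakpoints), plus the nonnegative quadrant. So $\Gamma_i$ is piecewise
linear, and it equals $\varphi_i$ at each of its own breakpoints.

To see that $\Gamma_i$ is a tariff for $H_i$, it remains to show that $A_i-\Gamma_i$ is
nonincreasing. This is clear on the final, constant piece of $\Gamma_i$. Take any other maximal
linear piece, with right endpoint $s>m_i$. Then $\Gamma_i(s)=A_i(s)-(A-\Gamma)(s)$. Since
$A-\Gamma$ is nonincreasing, \eqref{eq:sandwich} gives, for $r<s$,
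\[
\Gamma_i(r)-\Gamma_i(s)\le A_i(r)-A_i(s).
\]
So just to the left of $s$, the function $A_i$ decreases at least as steeply as $\Gamma_i$. By
convexity of $A_i$, it does so on the whole piece, as required.

Let $P\in\cS$ lie in $H_i$, and put $s=\ell(P)$. Either $s=m=m_i$, or
$\tau(P)=A(s)\le A_i(s)\le\tau(P)$. In both cases $P$ is efficient in $H_i$ and
$\varphi_i(s)=\Gamma(s)$, so that $\Gamma_i(s)=\Gamma(s)$ by \eqref{eq:sandwich}. Since
$\Gamma_i\ge\Gamma$, the prices given by induction for $\Gamma_1$ and $\Gamma_2$ have the required
properties.

\medskip\noindent\textbf{Case 2: Series composition.}
Here $m=m_1+m_2$ and
\begin{equation}\label{eq:conv}
A(s)=\min\{A_1(s_1)+A_2(s_2):\ s_1+s_2=s,\ s_i\ge m_i\}.
\end{equation}
Let $P\in\cS$ have parts $P_1,P_2$. If $\ell(P)=m$, then $\ell(P_i)=m_i$. Otherwise,
\[
A(\ell(P))=\tau(P_1)+\tau(P_2)\ge A_1(\ell(P_1))+A_2(\ell(P_2))\ge A(\ell(P)).
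\]
Either way, both parts are efficient, and $(\ell(P_1),\ell(P_2))$ attains the minimum in
\eqref{eq:conv}.

Cut the domain of each $A_i$ at its breakpoints and at the points $\ell(P_i)$, $P\in\cS$. This
gives finitely many bounded \emph{pieces} and one unbounded piece of slope zero. For $P\in\cS$, let
$L(P)$ be the set of pieces, of either $A_i$, that lie to the left of $\ell(P_i)$. No piece in
$L(P)$ has a larger slope than a piece outside it. For pieces of the same $A_i$ this is convexity,
and for pieces of different $A_i$ it is optimality in \eqref{eq:conv}. Moreover, the sets $L(P)$
are nested, because $\cS$ is sorted.

We can therefore list the bounded pieces in nondecreasing order of slope, keeping those of each
$A_i$ in left-to-right order, so that every $L(P)$ is an initial segment of the list. Laid end to
end from $m$, the listed pieces trace out $A$, which is constant afterwards. Since the slope of
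$\Gamma$ lies between that of $A$ and zero, $\Gamma$ is also constant afterwards. Subdivide the
pieces so that $\Gamma$ is linear on each.

Define $\Gamma_i$ by giving each bounded piece of $A_i$ the slope that $\Gamma$ has on it. On the
unbounded piece, let $\Gamma_i$ equal a constant $c_i\in[0,A_i(\infty)]$, where
$c_1+c_2=\Gamma(\infty)$. Such constants exist because
$0\le\Gamma(\infty)\le A_1(\infty)+A_2(\infty)$. The slopes of $\Gamma_i$ are nondecreasing and lie
between those of $A_i$ and zero. So $\Gamma_i$ is a tariff for $H_i$.

The list is also in nondecreasing order of the slopes of $\Gamma$. Hence \eqref{eq:conv} holds with
$\Gamma,\Gamma_1,\Gamma_2$ in place of $A,A_1,A_2$. That is,
\[
\Gamma_1(s_1)+\Gamma_2(s_2)\ge\Gamma(s_1+s_2),
\]
with equality whenever the pieces to the left of cut points $s_1,s_2$ form an initial segment of
the list. In particular, equality holds at $(\ell(P_1),\ell(P_2))$ for $P\in\cS$. The prices given
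by induction for $\Gamma_1$ and $\Gamma_2$ again have the required properties. \qed

\subsection{Proof of Thm.~\ref{thm:general}}\label{app:general}

\noindent\textbf{Step 1: Consistency.}
Fix an eligible type. By duality for the linear program \eqref{eq:credit}, there is $\mu\ge0$ such
that each path $P$ it uses in period $t$ minimizes $v\ell+\mu\tau$, where $v=v_t^g$. If $\mu\le1$,
take $\rho=\mu/v$. If $\mu>1$, let $Q$ be a toll-free minimizer of $v\ell+\tau$. Then
\[
v\ell(P)+\tau(P)\le v\ell(P)+\mu\tau(P)\le v\ell(Q),
\]
so we may take $\rho=1/v$. A minimizing path is minimizing within each block. Hence eligible users
are assigned consistently in every block of their o-d pair and in every period.

\medskip\noindent\textbf{Step 2: The discounts.}
Fix a period and a block $H$ of an eligible pair with positive eligible demand. By block-matching,
the eligible users on edges of $H$ are exactly those whose pair has $H$ as a block. Apply Lemmas
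\ref{lem:uncross}, \ref{lem:tariff} and \ref{lem:price} to them in turn. This gives a new
assignment with the same lane flows, and prices $0\le q\le\tau$ on $H$. In particular, GP lanes
remain free. For a user with VoT $v$ and new path $P$, and any path $Q$ in $H$,
\[
v\ell(P)+q(P)=v\ell(P)+\Gamma(\ell(P))\le v\ell(Q)+\Gamma(\ell(Q))\le v\ell(Q)+q(Q).
\]
Distinct blocks share no edge, so their prices do not conflict. Put $q=\tau$ on all other edges.
Let each eligible type concatenate its new paths, drawn independently across blocks, and leave the
ineligible flows unchanged. All lane loads, and hence all latencies, are as before. Eligible users
minimize $v\ell+q$ block by block, and ineligible users face unchanged costs. The new flow is
therefore a DBCP equilibrium, and it is feasible by (A2).

\medskip\noindent\textbf{Step 3: The cost.}
Use hats for the new flow, and let $z$ be the vector of total eligible lane flows, which is common
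to both flows. At the prices $q$, each eligible type weakly prefers its new paths to its old ones.
Summing over types and periods gives
\begin{equation}\label{eq:welfare}
\hat W^E+q\cdot z\le W^E+q\cdot z,\qquad\text{so}\qquad\hat W^E\le W^E .
\end{equation}
A toll-free minimizer of $v\ell+\tau$ remains a minimizer when $v$ is lowered to $v_0$. So the last
part of Lemma \ref{lem:tariff} applies in each block, and a user with new path $P$ pays at least
$v_0(s_0-\ell(P))$ there. Fastest toll-free latencies add over blocks, and the total eligible travel
time depends only on $z$. Hence $\hat R^E\ge v_0S$. By \eqref{eq:cost},
\[
f_D-f_C=\lambda_E(\hat W^E-W^E)-(\lambda_R-\lambda_E)\hat R^E\le-(\lambda_R-\lambda_E)v_0S,
\]
which is \eqref{eq:gain}. \qed

\subsection{Proof of Lemma \ref{lem:A4}}

Fix a CBCP equilibrium, a period $t$ and a block $H$. By block-matching, every user on an edge of
$H$ traverses $H$ from source to sink, and the total mass $d$ of these users does not depend on the
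flow.

Let $K$ be a subnetwork in a series-parallel decomposition of $H$ into edges. Let $U_K$ be the set
of $v>0$ for which no toll-free path minimizes $v\ell+\tau$ in $K$. This set is closed upwards. Let
$d_K$ be the flow through $K$, and let $n_K$ be the mass of ineligible users through $K$ with VoT in
$U_K$. We show by induction that
\begin{equation}\label{eq:half}
n_K=0\qquad\text{or}\qquad n_K<d_K/2 .
\end{equation}
If $K$ is an edge and $n_K>0$, the users counted all take the express lane. That lane is strictly
faster, and so less loaded, than the GP lane. If $K$ is a series composition, then
$U_K=U_{K_1}\cup U_{K_2}$ equals one of the two sets, and the same users traverse both parts. If
$K$ is a parallel composition, a user counted in $n_K$ takes a path in some $K_i$ that is cheaper
than every toll-free path of $K$. That user is counted in $n_{K_i}$, so $n_K\le n_{K_1}+n_{K_2}$.
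In each case \eqref{eq:half} follows.

Suppose that eligible users are not priced out. Then for some $H$ and $t$, an eligible group
through $H$ has its VoT in $U_H$. Let $g$ be an eligible group through $H$ with the largest VoT
$v$ in period $t$, so that $v\in U_H$. All users through $H$ with VoT above $v$ are ineligible. By
\eqref{eq:half}, their mass is less than $d/2$.

Now place a toll $\varepsilon>0$ in period $t$ on the edges of $H$ that leave its source, with no
other tolls and no discounts, and take a DBCP equilibrium. Every user through $H$ takes exactly one
of these edges. On each of them, the express and GP loads $x_1,x_2$ satisfy $x_2=0$ or
$\ell_e(x_2)-\ell_e(x_1)\le\varepsilon/v_{\min}$, where $v_{\min}$ is the least VoT. Since $\ell_e$
is continuous and strictly increasing, $(x_2-x_1)^+\to0$ as $\varepsilon\to0$. The tolled lanes
therefore carry a mass of at least $d/2-o(1)$. For small $\varepsilon$, some user with VoT
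$v'\le v$ pays the toll, on a path $P$ in $H$.

By (A4), group $g$ uses a toll-free path $Q$ in $H$. Thus
\[
v'(\ell(Q)-\ell(P))\ge\varepsilon\ge v(\ell(Q)-\ell(P)).
\]
Since $v'\le v$, both inequalities are equalities. Exchanging $P$ and $Q$ between small equal masses
of the two groups gives another equilibrium, in which $g$ pays the toll. This contradicts (A4).
\qed

\subsection{Proof of Thm.~\ref{thm:main}}

Assume (a), and take an instance and weights as in (b). By Lemma \ref{lem:A4},
Thm.~\ref{thm:general} applies to every feasible CBCP equilibrium. Taking the infimum gives
$f_D^\star\le f_C^\star$. If (a) fails, then (b) fails by Thm.~\ref{thm:converse}. \qed

\section{Proof of Thm.~\ref{thm:converse}}\label{app:negative}

Fix a topological numbering $\pi$ of the nodes by distinct integers.

\subsection{Two Obstructions}

\begin{lemma}\label{lem:structure}
If $\OD$ is not block-matching, the edges can be labeled special, open or closed so that one of the
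following holds for the routes that avoid closed edges.
\begin{enumerate}
\item[(I)] There is one special edge $e_1$, and there are pairs $p,p'\in\OD$. Some route of $p$
uses $e_1$ and some route of $p$ avoids it. The pair $p'$ has a route, and all its routes use
$e_1$.
\item[(II)] There are two special edges $e_1,e_2$ and a pair $p=p'\in\OD$ with exactly three
routes. Of the special edges, one route uses only $e_1$, one uses only $e_2$, and one uses both.
\end{enumerate}
\end{lemma}

\begin{proof}
An acyclic network with a single source and a single sink is series-parallel if and only if it
contains no subdivision of the Wheatstone network, whose edges are $12,13,23,24,34$
\cite{Duf,VTL}. Suppose that a block of $p$ contains such a subdivision. Join the origin of $p$ to
node $1$, and node $4$ to the destination of $p$. Choose $e_1$ on the branch $12$ and $e_2$ on the
branch $34$. Open the rest of this subgraph and close all other edges. This gives (II).

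Otherwise, two distinct blocks $H$ of $p$ and $H'$ of $p'$ share an edge. Name them so that
$H\not\subseteq H'$. Every route between two nodes of $H'$ lies in $H'$. Hence the edges of $H'$ on
any route through $H$ form a contiguous, possibly empty, segment. For an integer $j$, let $C_j$ be
the set of edges $(u,w)$ of $H'$ with $\pi(u)\le j<\pi(w)$. A route whose segment runs from $u$ to
$w$ meets $C_j$ exactly when $\pi(u)\le j<\pi(w)$.

Suppose that each $C_j$ were met by all routes through $H$ or by none. Some route has a nonempty
segment, so all routes would have segments with the same distinct endpoints $u,w$. The only nodes
on all routes of a block are its terminals. Then $H=\N_{uw}\subseteq H'$, a contradiction.

So for some $j$, one route through $H$ uses an edge $e_1\in C_j$ and another avoids $C_j$. Extend
both to routes of $p$ by a common prefix and suffix. No route contains two edges of $C_j$, so the
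prefix and suffix avoid $C_j$. Every route of $p'$ contains exactly one edge of $C_j$, and some
route of $p'$ contains $e_1$. Make $e_1$ special, close the rest of $C_j$, and open all other
edges. This gives (I).
\end{proof}

\subsection{A Reduced Instance}

Let $T=1$, $\lambda=(1,1,1)$, $D=10|E|$ and $\delta=1/(100D)$. The four groups are as follows.
\begin{center}
\begin{tabular}{lccc}
Group & Pair & Mass & VoT\\\hline
Ineligible & $p$ & $D$ & $10$\\
Ineligible & $p'$ & $D$ & $10$\\
Eligible (\emph{high}) & $p$ & $1$ & $1$\\
Eligible (\emph{low}) & $p'$ & $0.1$ & $\delta$
\end{tabular}
\end{center}
Let $\tau^0$ equal $30D$ on special edges and zero elsewhere. Put $h=\|\tau-\tau^0\|_1$, which
satisfies (A1) and (A2). We first use the \emph{reduced} latencies $x-1$ on special edges, $0$ on
open edges and $10D$ on closed edges. App.~\ref{app:perturb} makes them positive and strictly
increasing.

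The total demand is $2D+1.1$. A path with a closed edge has latency at least $10D-2$, while both
$p$ and $p'$ have a toll-free path of latency at most $2D+0.1$. So no best response uses a closed
edge. Also $10(2D+1.1)<30D$, so no ineligible user's best response pays a toll. Let $\kappa$ be the
number of special edges, and put $F:=10\kappa D(D-1)$.

\medskip\noindent\textbf{A CBCP equilibrium.}
Define a flow $y^0$ that avoids closed edges, as follows.
\begin{itemize}
\item In (I), the ineligible group of $p'$ takes the GP lane of $e_1$. The low group and half of the
high group take its express lane. All other users avoid $e_1$.
\item In (II), every group splits evenly between the two routes with one special edge. On that
edge, ineligible users take the GP lane and eligible users take the express lane.
\end{itemize}
On open edges, the flow is split evenly between the lanes. Each eligible group's budget equals its
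spending under $y^0$.

Special GP lanes have latency $D-1$, and ineligible users are best responding. Special express lanes
have latency $-\theta$, where $\theta=0.4$ in (I) and $\theta=0.45$ in (II). Every path satisfies
$\ell(P)\ge-\theta\,\tau(P)/(30D)$, with equality on the paths of eligible users. So both eligible
groups solve \eqref{eq:credit}, and $y^0$ is a CBCP equilibrium. The ineligible users contribute
$F$ to its cost, and the low group contributes a negative amount. Hence
\begin{equation}\label{eq:upper}
f_C\le F-0.2\ \text{ in (I)},\qquad f_C\le F-0.45\ \text{ in (II)}.
\end{equation}

\medskip\noindent\textbf{All DBCP equilibria.}
Take any DBCP equilibrium with tolls $\tau^0$. Let $\zeta$ be the total eligible load on special GP
lanes. We first show that each special GP lane has load $D+\zeta/\kappa$.

In (I), the ineligible group of $p'$ takes this lane. Its latency is then positive, so the
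ineligible group of $p$ avoids it. In (II), the two GP loads satisfy $X_1+X_2\ge2D$. If $X_1>X_2$,
then $X_1>D$, and ineligible users strictly prefer the route that avoids $e_1$. This forces
$X_1\le1.1$, a contradiction. By symmetry $X_1=X_2\ge D$, so each ineligible user takes exactly one
special edge. This proves the claim, and it shows that ineligible users contribute $F+10D\zeta$ to
the cost.

Every path has latency at least $-2$. So if $\zeta\ge0.1$, the cost is at least $F+D-3>F$.

Suppose that $\zeta<0.1$. Every low user traverses a special edge, so some low user takes a special
express lane. By symmetry, let it be that of $e_1$. Its price then satisfies
$q_1\le\delta(D+0.1)\le0.011$. The low group contributes at least $-0.2\delta\ge-0.001$ to the
cost. We bound the high group's contribution lane by lane.
\begin{itemize}
\item Let $x\le1.1$ be the load on the express lane of $e_1$. If the whole high group takes this
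lane, then $x-1\ge0$. Otherwise, consider a high user who does not. This user is not on the GP lane
of $e_1$, since $D-1>x-1+q_1$. By Lemma \ref{lem:structure}, the user could add the express lane of
$e_1$ to the special lanes on the current path. Hence $x-1+q_1\ge0$. In both cases this lane
contributes at least $-0.011$.
\item In (II), if a mass $\xi$ of the high group takes the express lane of $e_2$, that lane
contributes at least $\xi(\xi-1)\ge-0.25$.
\item All other lanes have nonnegative latency.
\end{itemize}
Every DBCP equilibrium with tolls $\tau^0$ therefore satisfies
\begin{equation}\label{eq:lower}
f_D\ge F-0.02\ \text{ in (I)},\qquad f_D\ge F-0.27\ \text{ in (II)}.
\end{equation}
In both cases, \eqref{eq:lower} exceeds \eqref{eq:upper} by $0.18$.

\subsection{Completing the Instance}\label{app:perturb}

\noindent\textbf{Latencies.}
On each non-special edge $e$, add $\eta(x-x_e^0)$ to the latency, where $\eta>0$ and $x_e^0$ is the
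common load of its two lanes under $y^0$. The latencies at $y^0$ do not change, so $y^0$ remains a
CBCP equilibrium with the same cost.

Flows and prices range over compact sets, and the equilibrium inequalities and the cost are
continuous in flows, prices and $\eta$. So as $\eta\to0$, every sequence of DBCP equilibria has a
subsequence that converges, together with its cost, to a DBCP equilibrium of the reduced instance.
For small $\eta$, every DBCP equilibrium thus costs at least $0.1$ more than $y^0$. Fix such an
$\eta<1/(2D+2)$.

Finally, add $2(\pi(w)-\pi(u))$ to the latency of each edge $(u,w)$. This adds the same constant to
all paths of a given pair. It preserves all equilibria and shifts the costs under both policies
equally. The latencies are now positive, affine and strictly increasing. Since DBCP equilibria
exist, $f_C^\star<f_D^\star<\infty$.

\medskip\noindent\textbf{Assumption (A4) and pricing out.}
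Take any tolls and any flow at which the ineligible users are best responding. Consider the
ineligible group of $p$ or of $p'$. Its edge flow decomposes into at most $|E|$ routes, one of which
carries mass at least $10$. This route is shortest when each edge is given the cost of its cheaper
lane at VoT $10$.

On each edge of this route, the GP lane attains that cost. Indeed, either some ineligible user takes
the GP lane, or its load is at most $1.1$ while the express load is at least $10$. Hence a toll-free
path $Q$ minimizes $10\ell+\tau$. For $v<10$ and any path $P$ of the same pair,
\[
v\ell(Q)\le v\ell(P)+\tfrac{v}{10}\,\tau(P)\le v\ell(P)+\tau(P),
\]
and the last inequality is strict if $\tau(P)>0$. This proves (A4). It also shows that every CBCP
equilibrium prices out eligible users.

\medskip\noindent\textbf{Arbitrary weights.}
Let $h$ instead fix the tolls, the ineligible flows and the total eligible lane flows at their
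values under $y^0$. Then (A1) and (A2) hold, and $f_C^\star<\infty$ for every $\lambda$. By the
argument for \eqref{eq:welfare}, a feasible DBCP equilibrium would have total weighted travel time
at most that of $y^0$. We have just excluded this, so $f_D^\star=\infty$. \qed

\section{Sec.~\ref{sec:richer} Proofs}\label{app:richer}

\subsection{Proof of Prop.~\ref{prop:trip}}

Fix a period $t$ and a pair $p=(u,w)$ with positive eligible demand, and let $H=\N_{uw}$. By Step 1
of App.~\ref{app:general}, the eligible users of $p$ are assigned consistently in $H$. Apply Lemma
\ref{lem:tariff} to them.

The frontier $A$ is convex, positive on $[m,s_0)$ and zero from $s_0$ on. So it is strictly
decreasing on $[m,s_0]$, and $\Gamma$ also vanishes from $s_0$ on. We may therefore define
$\psi_{p,t}(A(s)):=\Gamma(s)$ for $s\ge m$, and $\psi_{p,t}(c):=\Gamma(m)$ for $c\ge A(m)$. This
function is nondecreasing, and $0\le\psi_{p,t}(c)\le c$. For every path,
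\[
\psi_{p,t}(\tau(P))\ge\psi_{p,t}(A(\ell(P)))=\Gamma(\ell(P)),
\]
with equality if $P$ is efficient. The reassigned users are thus best responding. Doing this for all
$p$ and $t$ leaves the path flows unchanged and gives an equilibrium, which is feasible by (A2).

Each user's new latency gives a value of $vs+\Gamma(s)$ no larger than the old one did. The total of
$\Gamma$ over users is unchanged, because the path flows are. Hence $\hat W^E\le W^E$. The last
part of Lemma \ref{lem:tariff} gives $\hat R^E\ge v_0S$, and \eqref{eq:gain} follows as before. \qed

\subsection{Proof of Prop.~\ref{prop:hybrid}}

Take a feasible hybrid equilibrium. Each eligible type solves the linear program of minimizing
$\sum_tv_t^g\,\Ex\,\ell(P_t)+c$ subject to $c\ge0$ and $\sum_t\Ex\,q(P_t)\le b^g+c$. An optimal
multiplier $\mu$ of the last constraint lies in $[0,1]$, and each used path minimizes
$v_t^g\ell+\mu q$. So eligible users are assigned consistently when $q$ plays the role of $\tau$.

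Step 2 of App.~\ref{app:general} then gives a feasible DBCP equilibrium with tolls $\tau$, prices
$0\le\hat q\le q\le\tau$, and the same ineligible flows and lane loads. It satisfies
$\hat W^E\le W^E$ by \eqref{eq:welfare}. When $\lambda_R=\lambda_E$, the term $R^E$ cancels from
\eqref{eq:cost}, so this equilibrium costs no more than the hybrid one. Since every DBCP policy is a
hybrid policy, the two infima are equal. \qed

\end{document}
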